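\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\om}{\bm{\omega}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\bv}{\bm{\beta}_v}
\newcommand{\qv}{\bm{q}_v}
\newcommand{\Jm}{J_{\min}}
\newcommand{\JM}{J_{\max}}

\begin{document}

\title{Attitude Stabilization with Bounded Intermittent Torque\\ and without Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attitude stabilization is studied for a rigid, disturbance-free spacecraft with full state measurement, whose three-axis torque command is multiplied by a bounded measurable scalar schedule $g(t)$. Persistence filter controllers for this model need a smooth, persistently exciting schedule and a known inertia, and they enforce no torque limit. We show that, for a schedule known in advance, global stabilization under any prescribed limit on the command is possible if and only if $\int_0^\infty|g|\,dt=\infty$. The controller is explicit and uses neither the inertia nor a derivative of $g$. A causal version gives exponential convergence for every persistently exciting schedule, without knowledge of the excitation constants. We also treat schedules that are visible only a fixed time ahead and are guaranteed to supply a fixed amount of excitation on each interval $[t,t+T(t)]$, with $T$ nondecreasing. A deterministic bounded controller that succeeds for all such schedules and all initial states exists if and only if $\int_0^\infty dt/T(t)=\infty$.
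\end{abstract}

\section{Introduction}

This paper asks how little thruster availability is enough to bring a tumbling spacecraft to rest at a given attitude. A variable-amplitude thruster cannot be relied upon while its valve opens or closes, and mission constraints may keep it off for long periods. These restrictions are modeled by multiplying the torque command by a scalar schedule $g(t)$ that vanishes when the thruster is unavailable. The customary hypothesis on a bounded schedule is the following \cite{Sastry}.

\begin{definition}[Persistent excitation]\label{PE}
The signal $g$ is persistently exciting (PE) if there are constants $T_0,\mu>0$ with
\begin{equation}
\int_t^{t+T_0}g^2(\tau)\,d\tau\ge\mu\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

Srikant and Akella introduced the persistence filter for linear systems with PE control gains \cite{Letters,Multi} and used it to obtain exponential attitude convergence \cite{JGCD}. Their torque command can be very large after an off period. Arjun Ram and Akella \cite{Source} reduced these peaks by means of a dynamic gain, and obtained asymptotic instead of exponential convergence. The reduction is seen in simulation, but no torque limit is guaranteed. References \cite{JGCD,Source} are the closest earlier work. Both assume a known inertia and a $C^1$ PE schedule. As stated in \cite{Source}, the analysis also assumes that the scalar part of the quaternion equals $-1$ only at isolated instants.

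For linear plants, Chaillet et al.\ \cite{Chaillet} and Chitour and Sigalotti \cite{Chitour} constructed gains that work for all PE signals with given constants, notably for the double integrator. Sufficient conditions weaker than PE are known when the uncontrolled motion does not increase a norm of the state; see Hante et al.\ \cite{Hante} and Barabanov and Ortega \cite{Barabanov}. A spacecraft lacks this property, since an arbitrarily small rate produces a large rotation during a long outage. The standard denial-of-service model \cite{DePersis} restricts the fraction of time occupied by outages. Bounded inertia-free attitude laws are available when the actuators are always on \cite{Boskovic,Sanyal}, and intermittent laws with saturation are available when the controller chooses the firing times \cite{Lei}.

The present work replaces PE by conditions that are both necessary and sufficient. The results concern the model of \cite{Source}, with exact state measurement and no disturbances, under an arbitrary prescribed limit on the command.
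\begin{enumerate}
\item For a schedule known in advance, as in \cite{Source}, global stabilization is possible exactly when $\int_0^\infty|g|\,dt=\infty$ (Theorem~\ref{known}). The outages may grow arbitrarily fast, $g$ need only be bounded and measurable, and one controller works for every inertia.
\item For PE schedules, exponential convergence from every initial state is compatible with a hard torque limit (Corollary~\ref{PEcor}). The inertia, the PE constants and the future of $g$ may all be unknown. The guaranteed exponent is set by the schedule and is not freely assignable.
\item Suppose the constant $T_0$ in Definition~\ref{PE} is replaced by a nondecreasing function $T(t)$, and $g$ is visible only a fixed time ahead. Then one deterministic controller can handle all such schedules and all initial states exactly when $\int_0^\infty dt/T(t)=\infty$ (Theorem~\ref{preview}).
\end{enumerate}

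Several ingredients are borrowed. Rate-limited attitude commands appear in Wie and Lu \cite{Wie}, and the saturated rate loop resembles that of Bo\v{s}kovi\'c et al.\ \cite{Boskovic}. The quaternion hysteresis is due to Mayhew et al.\ \cite{Mayhew}. A constant rescaling of time was used for the double integrator in \cite{Chaillet}, and the integral weight in our storage function is a strictification in the sense of \cite{Mazenc,Maghenem}. The idea of driving a scalar filter by the schedule comes from \cite{Letters}. The new elements are a filter that lowers the commanded rate only as fast as the available torque permits, the estimate showing that it restores PE in a rescaled time, and the construction of the schedules that defeat finite preview.

Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean norm. Differential relations hold almost everywhere. We use repeatedly that an absolutely continuous function has zero derivative almost everywhere on its zero set. The next section states the model. The filter is then motivated and designed, after which the controller and its Lyapunov-like analysis are given. Finite preview is treated next, followed by examples and conclusions.

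\section{Kinematics and Dynamics}

Let $\bm\beta=(\beta_0,\bv)\in\mathbb S^3$ be the attitude quaternion and $\om\in\mathbb R^3$ the body angular velocity. With $\bm S(\cdot)$ the cross-product matrix, the motion obeys
\begin{gather}
\dot\beta_0=-\tfrac12\bv^T\om,\qquad
\dot{\bm\beta}_v=\tfrac12\big(\beta_0\bm I+\bm S(\bv)\big)\om,\label{kin}\\
\bm J\dot{\om}=-\bm S(\om)\bm J\om+g(t)\bm u,\qquad \|\bm u\|\le\bar u.\label{dyn}
\end{gather}
The inertia $\bm J$ is constant, symmetric and positive definite, with extreme eigenvalues $\Jm$ and $\JM$. The limit $\bar u>0$ is prescribed. A \emph{schedule} is any measurable function $g:[0,\infty)\to[-1,1]$. Every bounded gain takes this form after rescaling $\bm u$ and $\bar u$. Units are fixed once, and all quantities are treated as dimensionless.

Define
\[
\chi=\sqrt{\JM/\Jm}\ge1,\qquad v=\sqrt{\om^T\bm J\om/\Jm}.
\]
The gyroscopic term does no work, so $\dot v=g\,\om^T\bm u/(\Jm v)$ when $v>0$. We will use the elementary bounds
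\begin{equation}\label{basic}
\|\om\|\le v\le\chi\|\om\|,\quad
|\dot v|\le\frac{\bar u|g|}{\Jm},\quad
\|\dot{\bm\beta}_v\|\le\frac{\|\om\|}2,\quad
\|\bm J^{-1}\bm S(\om)\bm J\om\|\le\chi^2\|\om\|^2.
\end{equation}

The two states with $\bv=\om=\bm0$ describe the same physical attitude at rest. A controller \emph{globally stabilizes} the spacecraft if $\bv\to\bm0$ and $\om\to\bm0$ from every initial state, and if $\sup_{t\ge0}(\|\bv\|+\|\om\|)$ tends to zero as $\|\bv(0)\|+\|\om(0)\|$ does. The initial time is always $t=0$.

\section{Motivation and Rate Filter Design}

The controller of \cite{JGCD} contains the reciprocal of a filter state $R$ that satisfies $\dot R=-\lambda R+g^2(1+\beta_0)$. An outage of length $\ell$ multiplies $1/R$ by $e^{\lambda\ell}$. The analysis in \cite{Source} compares its dynamic gain with $1/\inf R$, which is infinite when the outages are unbounded in length.

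We move the attitude gain in the opposite direction. A spacecraft that enters an outage of length $\ell$ with rate $\om$ travels through an angle of order $\|\om\|\ell$. Its commanded rate should therefore be of order $1/\ell$ at most. The time integral of that rate must nevertheless diverge, or a finite attitude error could not be removed after a late detumbling. This suggests the following notion.

\begin{definition}[Window]
A \emph{window} is a nondecreasing, left-continuous function $T:[0,\infty)\to(0,\infty)$. We write
\[
\Theta(t)=\int_0^t\frac{d\tau}{T(\tau)}.
\]
The window \emph{covers} the schedule $g$ if
\begin{equation}\label{cover}
\int_t^{t+T(t)}|g|\,d\tau\ge\frac1{T(t)}\qquad\text{for all sufficiently large }t.
\end{equation}
\end{definition}

The excitation required in Eq.~\eqref{cover} decreases as the window grows. For this reason, every schedule with infinite integral has a suitable window.

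\begin{lemma}\label{window}
If $\int_0^\infty|g|\,dt=\infty$, then $g$ is covered by a window with $\Theta(\infty)=\infty$.
\end{lemma}

\begin{proof}
Since $\sum2^{-j}$ converges, infinitely many integers $j\ge0$ satisfy $\int_{2^j}^{2^{j+1}}|g|\,dt\ge2^{-j}$. List them as $j_1<j_2<\cdots$ and put
\begin{equation}\label{dyadic}
T(t)=2^{j_i+1},\qquad\text{where $i$ is the least index with }t\le2^{j_i}.
\end{equation}
This is a window. The interval $[t,t+T(t)]$ contains $[2^{j_i},2^{j_i+1}]$, which gives Eq.~\eqref{cover}. Each interval $(2^{j_{i-1}},2^{j_i}]$ contributes at least $1/4$ to $\Theta$.
\end{proof}

A window may jump by a large factor, whereas the kinetic energy can change only when torque is applied. The rate scale $k(t)$ is therefore generated by the filter
\begin{equation}\label{filter}
\dot k=-|g(t)|\left(1-\frac1{10\,k\,T(t)}\right),\qquad k(0)=\frac1{10\,T(0)}.
\end{equation}
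The state $k$ may lag far behind its target $1/(10T)$. The next lemma shows that the lag is harmless.

\begin{lemma}\label{filterlem}
Let $\int_0^\infty|g|\,dt=\infty$, and let the window $T$ cover $g$. The solution of Eq.~\eqref{filter} exists for all $t\ge0$ and satisfies
\begin{equation}\label{kbounds}
k\ge\frac1{10T},\qquad-|g|\le\dot k\le0.
\end{equation}
Moreover, there is a time $t_1$ such that, whenever $t_1\le a<b$,
\begin{equation}\label{scaledPE}
\int_a^bk\,dt\ge\frac15\quad\Longrightarrow\quad\int_a^b\frac{|g|}k\,dt\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. We have $k(0)\ge1/(10T(t))$, and on $[0,t]$ the derivative $\dot k$ is nonnegative whenever $0<k\le1/(10T(t))$. Thus $k$ cannot fall below this level on $[0,t]$. Equation~\eqref{kbounds} and global existence follow.

Let $E=\{t:k(t)T(t)\le1/5\}$. Outside $E$ we have $\dot k\le-|g|/2$. Since $k>0$ and $|g|$ has infinite integral, $E$ is unbounded. Choose $t_1\in E$ such that Eq.~\eqref{cover} holds for all $t\ge t_1$.

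Suppose that $t_1\le a<b$ and $\int_a^b|g|/k\,dt<1$. Put $s=\sup(E\cap[t_1,a])$, which belongs to $E$ by left continuity. On $(s,a]$ we have $|g|\le-2\dot k$, so $\int_s^a|g|\,dt\le2k(s)$. As $k$ is nonincreasing, $\int_a^b|g|\,dt\le k(s)$. Hence
\[
\int_s^b|g|\,dt\le3k(s)\le\frac3{5T(s)}<\frac1{T(s)}.
\]
Equation~\eqref{cover} now forces $b<s+T(s)$. Therefore $\int_a^bk\,dt<k(s)T(s)\le1/5$, which proves Eq.~\eqref{scaledPE}.
\end{proof}

\section{Controller Design}

Let $h\in\{-1,1\}$ be a logic variable with $h(0)=1$ if $\beta_0(0)\ge0$ and $h(0)=-1$ otherwise. Its sign is reversed whenever $h\beta_0$ reaches $-1/2$. The quaternion $\bm q=(q_0,\qv)=h\bm\beta$ then satisfies $q_0\ge-1/2$ and obeys Eq.~\eqref{kin} between switches. For constants $\rho_0\in(0,1]$ and $\gamma\ge0$, set
\begin{equation}\label{aug}
\rho(t)=\frac{\rho_0}{1+\gamma\Theta(t)},\qquad
\bm p=\frac{\rho\,\qv}{\rho+\|\qv\|},\qquad
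\Om=\om+k\bm p,
\end{equation}
with $k$ given by Eq.~\eqref{filter}. The control law is
\begin{equation}\label{law}
\bm u=-\bar u\,\operatorname{sgn}(g)\,\frac{\Om}{\rho k+\|\Om\|}.
\end{equation}
It satisfies $\|\bm u\|<\bar u$ by construction. The constant
\begin{equation}\label{delta}
\delta=\min\left\{\frac1{40\chi^3},\ \frac{\bar u}{56\chi\JM}\right\}
\end{equation}
enters the analysis, but the controller does not need it when $\gamma>0$.

\begin{theorem}\label{main}
Let $g$ be a schedule with $\int_0^\infty|g|\,dt=\infty$, covered by a window $T$ with $\Theta(\infty)=\infty$. Let $\gamma>0$. For every inertia $\bm J$ and every $\bar u>0$, the law \eqref{law} globally stabilizes the spacecraft. Along each solution $h$ switches finitely often, and
\begin{equation}\label{rate}
\|\bv(t)\|+\|\om(t)\|\le C\,e^{-\Theta(t)/60}\qquad(t\ge0),
\end{equation}
where $C$ depends on the initial state, $\bm J$, $g$ and the design parameters. The same conclusions hold for $\gamma=0$ if $\rho_0\le\delta$.
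\end{theorem}

\begin{proof}
On a bounded time interval $\rho k$ has a positive lower bound. Between switches, the closed loop is therefore measurable in time and locally Lipschitz in the state. By Eq.~\eqref{basic}, $v$ grows at most linearly. Switches cannot accumulate, because $q_0$ must travel from $1/2$ to $-1/2$ between two of them. Solutions are thus unique and defined for all $t\ge0$.

By Eq.~\eqref{kbounds}, $|\dot\rho|/\rho\le10\gamma k/(1+\gamma\Theta)$. In both cases of the theorem we can therefore enlarge the time $t_1$ of Lemma~\ref{filterlem} so that
\begin{equation}\label{late}
\rho\le\delta,\qquad|\dot\rho|\le\rho k/25\qquad(t\ge t_1).
\end{equation}
This time does not depend on the initial state.

\medskip\noindent\emph{Step 1: detumbling.}
Suppose $t\ge t_1$ and $v>2\chi\delta k$. Then $\|\om\|\ge2\rho k$. Since $\|\bm p\|\le\rho$, we obtain $\om^T\Om\ge\|\om\|^2/2$ and $\rho k+\|\Om\|\le2\|\om\|$. Consequently,
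\[
\dot v\le-\frac{\bar u|g|\,\|\om\|}{4\Jm v}\le-\frac{\chi\bar u}{4\JM}|g|\le-14\chi\delta|g|.
\]
Together with $\dot k\ge-|g|$, this gives $\frac d{dt}(v-2\chi\delta k)\le-12\chi\delta|g|$ as long as $v>2\chi\delta k$. The integral of $|g|$ is infinite, so there is a first time $t_2\ge t_1$ at which $v\le2\chi\delta k$, and this inequality persists. In particular,
\begin{equation}\label{capture}
\|\om\|\le2\chi\delta k\qquad(t\ge t_2).
\end{equation}

\medskip\noindent\emph{Step 2: rescaled dynamics.}
Introduce the time $\theta(t)=\int_0^tk\,d\tau$. It is $C^1$ with positive derivative, and $\theta\ge\Theta/10\to\infty$. A prime denotes $d/d\theta$. For $t\ge t_2$ put
\[
\bm w=\om/k,\qquad\bm z=\Om/k=\bm w+\bm p,\qquad G=|g|/k^2.
\]
Since $G\,d\theta=(|g|/k)\,dt$, Eq.~\eqref{scaledPE} says that the integral of $G$ over every $\theta$-interval of length $1/5$ is at least $1$. Between switches, $\bm q$ obeys Eq.~\eqref{kin} in the time $\theta$ with angular velocity $\bm w$, and
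\begin{equation}\label{zdyn}
\bm z'=-\bm J^{-1}\bm S(\bm w)\bm J\bm w-\frac{\dot k}{k^2}\bm w
-\frac{\bar uG}{\rho+\|\bm z\|}\bm J^{-1}\bm z+\bm p'.
\end{equation}
Equations~\eqref{late} and \eqref{capture} give $\|\bm w\|\le2\chi\delta$ and $\rho+\|\bm z\|\le4\chi\delta$. By Eqs.~\eqref{kbounds} and \eqref{delta},
\[
\chi^2\|\bm w\|\le\frac1{20},\qquad\frac{|\dot k|}{k^2}\le G,\qquad
\frac{\bar u}{(\rho+\|\bm z\|)\JM}\ge14.
\]
As a function of $\qv$, the vector $\bm p$ is $1$-Lipschitz, and $\|\partial\bm p/\partial\rho\|\le\|\bm p\|/\rho$. Hence
\[
\|\bm p'\|\le\tfrac12\|\bm w\|+\tfrac1{25}\|\bm p\|.
\]

We measure the rate error with a dead zone,
\[
y=\max\big\{0,\ \|\bm z\|-\tfrac1{10}\|\bm p\|\big\},
\qquad\text{so that}\qquad\|\bm w\|\le y+\tfrac{11}{10}\|\bm p\|.
\]
Where $y>0$, we also have $\|\bm w\|\le11\|\bm z\|$. Taking the inner product of Eq.~\eqref{zdyn} with $\bm z/\|\bm z\|$ then gives
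\begin{align*}
y'&\le\tfrac1{20}\|\bm w\|+G\|\bm w\|-14G\|\bm z\|+\tfrac{11}{10}\|\bm p'\|\\
&\le-3Gy+\tfrac35\|\bm w\|+\tfrac{11}{250}\|\bm p\|.
\end{align*}
It follows that
\begin{equation}\label{ydot}
y'\le-(3G-1)y+\|\bm p\|.
\end{equation}
This inequality also holds almost everywhere on the set where $y=0$.

The attitude error is measured by $\phi=2\arccos q_0\in[0,4\pi/3]$. This is twice the spherical distance from $\bm q$ to $(1,\bm0)$, so it is absolutely continuous between switches. Where $\phi>0$, we have $\phi'=\qv^T\bm w/\|\qv\|\le\|\bm z\|-\|\bm p\|$. Where $\phi=0$, we have $\bm p=\bm0$. Thus, almost everywhere,
\begin{equation}\label{phidot}
\phi'\le y-\tfrac9{10}\|\bm p\|.
\end{equation}

\medskip\noindent\emph{Step 3: storage function.}
Define
\[
P(\theta)=\int_\theta^\infty\exp\left(-\int_\theta^\sigma\big(3G(s)-1\big)\,ds\right)d\sigma.
\]
Splitting the range of integration into intervals of length $1/5$ shows that
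\[
0<P\le\sum_{n=0}^\infty e^{-3n}\int_{n/5}^{(n+1)/5}e^s\,ds
=\frac{e^{1/5}-1}{1-e^{-14/5}}<\frac14.
\]
Also $P'=(3G-1)P-1$, so Eq.~\eqref{ydot} gives $(Py)'\le-y+P\|\bm p\|$. Take
\[
V=\phi+2Py.
\]
By Eq.~\eqref{phidot}, between switches
\begin{equation}\label{Vdot}
V'\le-\tfrac25\|\bm p\|-y.
\end{equation}
At a switch, $\phi$ drops from $4\pi/3$ to $2\pi/3$ and $\bm p$ changes sign. Hence $y$ increases by at most $2\|\bm p\|\le2$, and $V$ drops by at least $2\pi/3-1>0$. Since $V\ge0$, only finitely many switches occur.

\medskip\noindent\emph{Step 4: convergence.}
On $[0,4\pi/3]$, concavity gives $\|\qv\|=\sin(\phi/2)\ge\phi/5$. Therefore $\|\bm p\|\ge\frac12\min\{\rho,\|\qv\|\}\ge\frac1{10}\min\{\rho,\phi\}$. Since $y\ge2Py$, Eq.~\eqref{Vdot} implies
\[
V'\le-\tfrac1{25}\min\{\rho,V\}.
\]
Now $\int^\infty\rho\,d\theta\ge\frac1{10}\int^\infty\rho\,d\Theta=\infty$, so $V\le\rho$ at some time. This inequality persists, because $\rho'\ge-\rho/25$ by Eq.~\eqref{late}. From then on $V'\le-V/25$, and $V=O(e^{-\Theta/250})$.

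As $1/\rho$ grows at most linearly in $\Theta$, we have $\phi/\rho\to0$. Thus $\|\bm p\|\ge5\phi/12$ for all large times, and Eq.~\eqref{Vdot} improves to $V'\le-V/6$. Hence $V=O(e^{-\theta/6})$.

After the last switch, Eqs.~\eqref{ydot} and \eqref{Vdot} give $y'\le y+\|\bm p\|\le-\frac52V'$. The function $y+\frac52V$ is therefore nonincreasing. Equation~\eqref{Vdot} also gives $\int_{\theta-1}^\theta y\le V(\theta-1)$. For large $\theta$ we conclude that
\[
y(\theta)\le\int_{\theta-1}^\theta\big(y+\tfrac52V\big)\,d\sigma\le\tfrac72V(\theta-1)=O(e^{-\theta/6}).
\]
Finally,
\begin{equation}\label{back}
\|\bm p\|\le\|\bv\|\le V/2,\qquad\|\om\|\le k(0)\big(y+\tfrac{11}{10}\|\bm p\|\big).
\end{equation}
Since $\theta\ge\Theta/10$, Eq.~\eqref{rate} follows.

\medskip\noindent\emph{Step 5: stability.}
Let $\|\bv(0)\|+\|\om(0)\|$ tend to zero. By continuous dependence on the fixed interval $[0,t_1]$, no switch occurs there and $\|\bv(t_1)\|+\|\om(t_1)\|$ tends to zero. For small enough initial errors we thus have $t_2=t_1$, and $V$ and $y$ are arbitrarily small at that time. Since $\phi\le V$ and $V$ is nonincreasing, no later switch occurs. Then $y+\frac52V$ is nonincreasing for $t\ge t_1$, and Eq.~\eqref{back} gives stability.
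\end{proof}

Combining this result with Lemma~\ref{window} settles the problem for a schedule known in advance.

\begin{theorem}\label{known}
For any schedule $g$ and any $\bar u>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^\infty|g|\,dt=\infty$.
\item[(b)] There is a feedback with $\|\bm u\|\le\bar u$, designed from $g$ and $\bar u$ alone, that globally stabilizes the spacecraft for every inertia.
\item[(c)] For some inertia, every initial state admits an input with $\|\bm u\|\le\bar u$ for which $\om\to\bm0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) holds, Theorem~\ref{main} with the window \eqref{dyadic} and any $\gamma>0$ gives (b). Clearly (b) implies (c). If (a) fails, Eq.~\eqref{basic} gives $v(t)\ge v(0)-(\bar u/\Jm)\int_0^\infty|g|\,dt$. The right side is positive for large $v(0)$, so (c) fails.
\end{proof}

If the limit applies to the delivered torque $g\bm u$ instead of the command, one may apply Theorem~\ref{known} to the indicator function of $\{g\ne0\}$. The criterion is then that this set has infinite measure.

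Under the excitation hypothesis of \cite{JGCD,Source}, the window can be computed from past values of $g$.

\begin{corollary}\label{PEcor}
Let $T(t)$ be the least integer $n\ge1$ such that
\[
\int_s^{s+n}|g|\,d\tau\ge\frac1n\qquad\text{for all $s$ with }0\le s<t-n.
\]
With this window and any $\gamma>0$, the law \eqref{law} globally stabilizes the spacecraft for every inertia and every PE schedule. If $T_0,\mu$ are the constants of Definition~\ref{PE} and $n_0=\lceil\max\{T_0,1/\mu\}\rceil$, then each solution satisfies $\|\bv\|+\|\om\|=O(e^{-t/(60n_0)})$.
\end{corollary}

\begin{proof}
The conditions accumulate as $t$ increases, so $T$ is nondecreasing. An integer that qualifies at all times before $t$ also qualifies at $t$, so $T$ is left-continuous. Since $|g|\ge g^2$, the integer $n_0$ always qualifies. Hence $T\le n_0$ and $\Theta(t)\ge t/n_0$. The window is eventually constant, and its final value qualifies at every time, so it covers $g$. A PE schedule has $\int_0^\infty|g|\,dt=\infty$, and Theorem~\ref{main} applies.
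\end{proof}

When $\gamma>0$, the small-signal gain $\bar u/(\rho k)$ grows without bound, although the torque does not. This growth can be avoided for a PE schedule if its constants and bounds on the inertia are known. Take $T\equiv n_0$, $\gamma=0$ and $\rho_0\le\delta$. Then $k$ and $\rho$ are constant, only the sign of $g$ is used, and convergence is still exponential.

\section{Schedules with Finite Preview}

The window \eqref{dyadic} looks arbitrarily far into the future. We now determine what can be done without this information. For a window $T$ and $0<\mu\le T(0)$, let $\mathcal G(T,\mu)$ be the set of schedules with
\begin{equation}\label{class}
\int_t^{t+T(t)}g^2\,d\tau\ge\mu\qquad\text{for all }t\ge0.
\end{equation}

\begin{definition}[Preview]
A \emph{controller with preview} $H\in[0,\infty)$ assigns to each initial state and schedule a measurable input with $\|\bm u\|\le\bar u$. For a given initial state, two schedules that agree on $[0,t+H]$ must produce inputs that agree on $[0,t]$.
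\end{definition}

This includes every well-posed deterministic feedback that obeys the torque limit and sees $g$ at most $H$ time units ahead. The feedback may be discontinuous, may have unlimited memory, and may use $\bm J$, $T$ and $\mu$.

\begin{theorem}\label{preview}
Fix an inertia $\bm J$, a limit $\bar u>0$, a preview $H\in[0,\infty)$, a window $T$, and $0<\mu\le T(0)$.
\begin{enumerate}
\item[(a)] If $\int_0^\infty dt/T=\infty$, the law \eqref{law} with the window $\max\{T,1/\mu\}$ and $\gamma>0$ globally stabilizes the spacecraft for every $g\in\mathcal G(T,\mu)$. It uses neither preview nor $\bm J$.
\item[(b)] If $\int_0^\infty dt/T<\infty$, there are constants $\omega_*,\varepsilon_*>0$ with the following property. For every controller with preview $H$ and every initial state with $\|\om(0)\|\ge\omega_*$, some $\{0,1\}$-valued $g\in\mathcal G(T,\mu)$ gives
\[
\limsup_{t\to\infty}\big(\|\bv\|+\|\om\|\big)\ge\varepsilon_*.
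\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), applying Eq.~\eqref{class} to successive windows shows that $|g|$ has infinite integral. The window $\max\{T,1/\mu\}$ covers $g$ and is at most a constant multiple of $T$. Theorem~\ref{main} applies.

For (b), we supply torque in pulses so short that the spacecraft can make progress only by coasting between them. An outage is inserted whenever it coasts too fast.

\medskip\noindent\emph{Step 1: free motion.}
Put $\varepsilon=1/(8\chi^2)$. Suppose that $g=0$ and $\|\bv\|<\varepsilon$ on an interval of length $\ell$. There $v$ is constant and $|\beta_0|>3/4$, and by symmetry we may assume $\beta_0>0$. Equations~\eqref{kin} and \eqref{basic} give
\[
\ddot\beta_0=-\tfrac14\beta_0\|\om\|^2-\tfrac12\bv^T\dot{\om}
\le-\tfrac18\|\om\|^2\le-\frac{v^2}{8\chi^2}.
\]
The value of $\beta_0$ at the midpoint therefore exceeds the mean of its endpoint values by at least $v^2\ell^2/(64\chi^2)$. This excess is less than $1/4$, so
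\begin{equation}\label{escape}
v\ell<4\chi.
\end{equation}

\medskip\noindent\emph{Step 2: the schedule.}
Let $D=H+2$, and call $[nD,(n+1)D)$ slot $n$. Let $N\ge16$ be a large integer. The finitely many requirements placed on it below depend only on $\bm J,\bar u,H,T,\mu$. Set $g=1$ on $[0,(N-1)D+1]$ and $g=0$ on the rest of slot $N-1$. Each slot $n\ge N$ will be either \emph{idle}, with $g=0$, or \emph{active}, with $g=1$ on $[nD,nD+n^{-2/3}]$ and $g=0$ elsewhere in the slot. Write
\[
v_n=v(nD),\qquad d_n=\|\bv(nD)\|+Dv_n.
\]
For $n\ge N$, no torque acts between $(n-1)D+1$ and $nD$, and the earlier input depends only on the values of $g$ on $[0,nD-1]$. Thus $v_n$ and $d_n$ do not depend on the status of slot $n$ or of any later slot. We may therefore choose the status of slot $n$ recursively from these numbers.

For integers $b>a\ge N$, define
\[
L(a,b)=\begin{cases}
(b-a)\,b^{1/8},&b-a<b^{3/4},\\[2pt]
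T(bD/3)/(8D),&b-a\ge b^{3/4}.
\end{cases}
\]
In the first case $b<2a$, since $b^{3/4}\le b/2$. Hence
\begin{equation}\label{sumL}
\sum_{b>a}\frac1{L(a,b)}\le\frac{1+\ln a}{a^{1/8}}+24\int_{aD/3}^\infty\frac{dt}{T(t)}
\longrightarrow0\qquad(a\to\infty).
\end{equation}

The slots are grouped into cycles, each starting at an index $a$ with $d_a\ge\varepsilon$. With $\omega_*=\varepsilon+\bar uND/\Jm$, Eq.~\eqref{basic} gives $d_N\ge\varepsilon$, and the first cycle starts at $N$. A cycle has two parts.
\begin{itemize}
\item Its \emph{run} consists of active slots $a,\dots,b-1$, where $b>a$ is the first index with $Dv_b\ge4\chi/L(a,b)$. If there is no such index, the run is infinite.
\item Its \emph{pause}, possibly empty, consists of idle slots $b,\dots,a^+-1$, where $a^+\ge b$ is the first index with $d_{a^+}\ge\varepsilon$. The next cycle starts at $a^+$.
\end{itemize}
We claim that
\begin{equation}\label{pause}
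a^+-b\le\lceil L(a,b)\rceil.
\end{equation}
Indeed, if slot $n-1$ is idle and $d_n<\varepsilon$, then Eq.~\eqref{basic} gives $\|\bv\|<\varepsilon$ throughout that slot. If Eq.~\eqref{pause} failed, the free motion would satisfy $\|\bv\|<\varepsilon$ for a time $\ell\ge DL(a,b)$. Then $v_b\ell\ge4\chi$, contrary to Eq.~\eqref{escape}.

\medskip\noindent\emph{Step 3: convergence fails.}
If there are infinitely many cycles, then $\|\bv\|+\|\om\|\ge\varepsilon/(\chi D)$ at the start of each. Otherwise there is an infinite run, starting at some index $a$, and $Dv_b<4\chi/L(a,b)$ for all $b>a$. In slot $n\ge a$ we have $v=v_{n+1}$ after the pulse, and $v\le v_{n+1}+\bar un^{-2/3}/\Jm$ during it. Therefore
\[
\int_{aD}^\infty v\,dt\le\sum_{b>a}\frac{4\chi}{L(a,b)}+\frac{\bar u}{\Jm}\sum_{n\ge a}n^{-4/3},
\qquad
Dv_a\le\frac{4\chi}{L(a,a+1)}+\frac{D\bar u}{\Jm}a^{-2/3}.
\]
By Eq.~\eqref{sumL}, both right sides are at most $\varepsilon/4$ for all $a\ge N$ if $N$ is large. Then $\|\bv(aD)\|\ge3\varepsilon/4$, and $\|\bv(t)\|\ge\varepsilon/2$ for all $t\ge aD$. In both cases the conclusion holds with $\varepsilon_*=\varepsilon/(\chi D)$.

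\medskip\noindent\emph{Step 4: the schedule belongs to $\mathcal G(T,\mu)$.}
Call a run \emph{long} if it is infinite or $b-a\ge b^{3/4}$, and \emph{short} otherwise. Suppose a cycle starts at $m$. We first show that at least $m^{3/4}$ of the slots $m,\dots,4m-1$ are active. If a long run starts in $[m,2m)$, its first $\lceil m^{3/4}\rceil$ slots suffice. If not, all cycles starting in $[m,2m)$ have short runs, which end before $4m$. These cycles contain at least $m$ slots in total. By Eq.~\eqref{pause}, each is at most $2+(4m)^{1/8}$ times as long as its run. Their runs therefore contain at least $m/(2+(4m)^{1/8})\ge m^{3/4}$ slots when $N$ is large. Consequently, again for large $N$,
\begin{equation}\label{mass}
\int_{mD}^{4mD}g^2\,dt\ge m^{3/4}(4m)^{-2/3}\ge\mu
\qquad\text{whenever a cycle starts at }m.
\end{equation}

Since $t/(2T(t))\le\int_{t/2}^td\tau/T\to0$, we may also assume that $T(t)\ge48t$ for $t\ge ND/2$. We now verify Eq.~\eqref{class} for each $t$.

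If $t\le ND/2$, then $g=1$ on $[t,t+\mu]$ for large $N$, and $T(t)\ge\mu$. If $ND/2<t\le ND$, then $[t,t+T(t)]$ contains $[ND,4ND]$, and Eq.~\eqref{mass} applies with $m=N$.

Finally let $t>ND$ and $n=\lceil t/D\rceil$, so that $t\le nD\le3t/2$. If slots $n,\dots,2n-1$ are all active, they lie in $[t,t+T(t)]$ and contribute at least $n(2n)^{-2/3}\ge\mu$ for large $N$. Otherwise, the cycle containing slot $n$ has a finite run with $b<2n$. For a short run $L(a,b)\le b^{7/8}\le2n$. For a long run $L(a,b)\le T(t)/(8D)$, because $bD/3\le t$. By Eq.~\eqref{pause}, the next cycle starts at an index $m$ with $n<m\le4n+T(t)/(8D)$. Hence
\[
t\le mD,\qquad4mD\le24t+T(t)/2\le T(t).
\]
The interval $[t,t+T(t)]$ contains $[mD,4mD]$, and Eq.~\eqref{mass} completes the proof.
\end{proof}

Every member of every class $\mathcal G(T,\mu)$ satisfies condition (a) of Theorem~\ref{known}. It follows that no controller with finite preview can serve all the schedules admitted by that theorem.

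\section{Illustrative Schedules}

The following examples are direct consequences of the theorems; no numerical simulation is involved.

The nominal schedule in \cite{Source} has period $8$\,s and equals one for $1.6$\,s of each period. It is covered by $T\equiv8$, for which $k\equiv1/80$. With any $\gamma>0$ and any torque limit, the same law stabilizes both inertia matrices considered there, with error $O(e^{-t/480})$. The numerical constants in the proof have not been optimized.

Next, let $g=1$ on disjoint pulses of widths $\ell_1,\ell_2,\dots$ at known times, and $g=0$ elsewhere. By Theorem~\ref{known}, global stabilization is possible exactly when $\sum\ell_n=\infty$, wherever the pulses are placed. Pulses of width $1/n$ at the times $2^{2^n}$ are enough. Pulses of width $1/n^2$ at the times $n$ are not.

Table~\ref{tab} applies Theorem~\ref{preview} and Eq.~\eqref{rate} to several windows, with $\mu=1$.

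\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline\hline
Window $T(t)$ & Result for the class $\mathcal G(T,1)$\\
\hline
$T_0\ge1$ & error $O\big(e^{-t/(60T_0)}\big)$\\
$(1+t)^\alpha$, $\ 0<\alpha<1$ & error $O\big(e^{-t^{1-\alpha}/(60(1-\alpha))}\big)$\\
$1+t$ & error $O\big(t^{-1/60}\big)$\\
$(e+t)\ln(e+t)$ & error $O\big((\ln t)^{-1/60}\big)$\\
$(e+t)\ln^{1+\eta}(e+t)$, $\ \eta>0$ & no global controller with finite preview\\
\hline\hline
\end{tabular}
\caption{Guaranteed convergence for growing excitation windows}
\label{tab}
\end{table}

\section{Conclusions}

For a rigid spacecraft with a known scalar thruster schedule and a bounded torque command, global attitude stabilization is possible exactly when $\int_0^\infty|g|\,dt$ is infinite. An explicit inertia-free law attains this limit. Under persistent excitation, the same design combines a hard torque bound with exponential convergence. With finite preview and a nondecreasing excitation window $T$, a single deterministic controller exists for the whole class of schedules exactly when $\int_0^\infty dt/T$ diverges. All results assume exact measurements and no disturbance torque. Noise, disturbances and separate schedules for the three axes are not treated here.

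\end{document}
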